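# Can a Gaussian prior be rate optimal under Laplacian noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a posterior distribution built on a Gaussian prior, and its maximum a posteriori estimator, can converge when a mildly ill-posed linear problem is observed in infinite-dimensional Laplacian noise. Under Gaussian noise, a suitable Gaussian prior attains the minimax rate over a Sobolev ball. We prove that under Laplacian noise no fixed Gaussian prior does, whatever its mean and covariance, and we find the best possible rate. Its exponent is the positive root of a quadratic equation. For direct observations with noise level $b$ and smoothness one, the rate is $b^{(\sqrt5-1)/2}$, whereas penalized least squares, which uses the wrong likelihood, attains $b^{2/3}$. The result extends to all $q$-exponential noise with $1\le q<2$. For covariances with power-law decay, we also find the exact rate under optimal rescaling and show that no parameter choice rule or hyperprior on the scale removes the polynomial loss.

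## 1 Introduction

For a Gaussian prior and a sufficiently regular likelihood, maximum a posteriori (MAP) estimates are the minimizers of a Tikhonov–Phillips functional whose discrepancy term is the negative log-likelihood [7, 14, 15]. Kretschmann [14] established this for infinite-dimensional data with independent Laplacian noise coefficients, a type of noise also considered in [16]. The result is a Bayesian justification of $\ell^1$ data fitting with a quadratic penalty. For the backward heat equation, he computed the estimator and bounded its risk to within a logarithm of the Gaussian minimax rate.

It is natural to ask whether this method is statistically efficient for mildly ill-posed problems and unknowns of Sobolev smoothness. With Gaussian noise, a fixed Gaussian prior of matching regularity attains the minimax rate [12]. Within a range of smoothness, a mismatch can be repaired by rescaling the prior [12], and for direct observations it is known that the scale can be learned from the data [3, 20]. The resulting estimators with deterministic tuning are linear, so they keep their rate when the noise is Laplacian. One would expect the correct Laplacian likelihood to do at least as well. We show that it does polynomially worse.

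Lower bounds for Gaussian priors go back to Castillo [6], who expressed them through the concentration function of the prior at the truth. The closest result to ours is that of Agapiou and Wang [4]. They proved that in Gaussian white noise, arbitrary Gaussian priors are limited by the linear minimax rate, which is suboptimal over spatially inhomogeneous Besov balls. A related obstruction holds for compositional functions [10]. These arguments use the linearity of the posterior mean. They cannot apply here, because our posterior mean is nonlinear and linear estimators are rate optimal over Sobolev balls.

The effect of the tails of series priors under Gaussian noise is studied in [1, 2, 9]. The upper bounds of [2, Thm. 5.5] over Besov balls involve a balance of powers similar to the one below. In one dimension, it is classical that a conflict between prior and data is decided in favour of the source with the lighter tail [8, 18, 19], and this is the mechanism behind our result. Rates for $L^1$ fitting under deterministic impulsive noise, a different model, are given in [11, 13].

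### 1.1 Contributions

We find the best convergence rate over a Sobolev ball among all Gaussian priors that do not depend on the noise level, for both the posterior and the MAP estimator (Theorem 2.4). The upper and lower bounds agree up to a constant. The lower bound assumes nothing about the eigenvalues or eigenvectors of the covariance, so no formula for the posterior is available in its proof. Faster convergence fails at a generic fixed truth as well (Corollary 2.5).

For power-law covariances, we determine the best rate when the scale of the prior may be chosen freely (Theorem 3.1). This lower bound holds for all scales simultaneously. Finally, we show that the minimax rate returns once the tails of prior and likelihood match (Proposition 4.1), and we remove the logarithmic gap left in [14].

### 1.2 Organization of this paper

Section 2 introduces the model and proves the main theorem. Section 3 treats rescaled priors, and Section 4 describes situations without a loss. Auxiliary proofs are collected in Appendices A and B.

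## 2 The best convergence rate of a Gaussian prior

### 2.1 Observation model

Let $X$ be a separable Hilbert space with orthonormal basis $(e_k)_{k\in\mathbb N}$, and write $u_k=(u,e_k)$. We observe
$$
y_k=\kappa_ku_k+b\,\xi_k,\qquad k\in\mathbb N,\tag{2.1}
$$
with noise level $b>0$. The following assumption is in force except in Section 4.2.

**Assumption 2.1.**

1. The $\xi_k$ are independent with density $m\propto e^{-\rho}$, where $\rho(t)=|t|^q/q$ and $1\le q\le2$.
2. There are $p\ge0$ and $C_0\ge1$ with $C_0^{-1}k^{-p}\le\kappa_k\le C_0k^{-p}$.

For $q=1$, this is the linear model of [14, §3.2] after each data coefficient is divided by the scale of its noise. The running example there has $p=1$.

We write $\sigma_k=b/\kappa_k$. For $\beta>0$, let $\mathcal X^\beta$ be the Sobolev space with squared norm $\sum_kk^{2\beta}u_k^2$, and let $\Theta(R)$ be its closed ball of radius $R$ about $0$. The open ball in $X$ is denoted by $B_\varepsilon(u)$. Constants $c,C$ and those implied by $\asymp$ depend only on $p,q,\beta,C_0$, and on the exponent $\gamma$ where it appears.

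**Lemma 2.2.** *Let $\xi$ have density $m$ and let $x,v,w\in\mathbb R$.*

1. $|\rho(x-v-w)-\rho(x-v)-\rho(x-w)+\rho(x)|\le2|v|(1+|w|)$.
2. *With $c_\rho=\mathbb E|\xi|^{q-1}>0$,*
$$
\mathbb E[\rho(|\xi|-w)-\rho(\xi)]\le-c_\rho w+Cw^2,\qquad \mathbb E[\rho(\xi-w)-\rho(\xi)]\le Cw^2 .
$$
*Both random variables in brackets have variance at most $Cw^2$.*

Let $\mathbb P_u$ be the law of $y$. By part 2, the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(\mathbb P_u,\mathbb P_{u'})\le C\sum_k\frac{(u_k-u_k')^2}{\sigma_k^2}\le\frac{C}{b^2}\|u-u'\|^2.\tag{2.2}
$$
In particular, all $\mathbb P_u$ with the same $b$ are equivalent.

### 2.2 Bayesian set-up

Let $\mu_0=\mathcal N_\Sigma$ be a nondegenerate centered Gaussian prior on $X$, with Cameron–Martin space $E$ and norm $\|u\|_\Sigma=\|\Sigma^{-1/2}u\|$. The first $n$ observations have the negative log-likelihood
$$
\Phi_n(u,y)=\sum_{k\le n}\Big[\rho\Big(\frac{y_k-\kappa_ku_k}{b}\Big)-\rho\Big(\frac{y_k}{b}\Big)\Big].
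$$
Let $\mu_n^y\propto e^{-\Phi_n}\mu_0$ be the corresponding posterior and $\hat u_n$ the minimizer of $I_n=\Phi_n+\frac12\|\cdot\|_\Sigma^2$. Let $\mu^y$ be a regular conditional distribution of $u$ given all the data.

**Lemma 2.3.** *For every $u^\dagger\in X$, the following holds $\mathbb P_{u^\dagger}$-almost surely. The limit $I=\lim_nI_n$ exists on $E$ with values in $(-\infty,\infty]$, it has a unique minimizer $\hat u=\hat u(y)$, and $\hat u_n\to\hat u$ in $X$. Moreover, for each Borel set $A$, $\mu_n^y(A)\to\mu^y(A)$ almost surely.*

We call $\hat u$ the MAP estimator. By [14, §2.3], minimizers and strong posterior modes coincide if the negative log-likelihood $\Phi$ is Lipschitz on bounded sets and satisfies $\Phi(u)\ge\Phi(0)-L\|u\|$ for some $L$. This applies to every $\Phi_n$. For $p>1/2$ it also applies to the convex function $\lim_n\Phi_n$, because $\sum_k\kappa_k^2(1+y_k^2)<\infty$ almost surely. Thus $\hat u$ is the strong mode of $\mu^y$ for $p>1/2$, and a limit of strong modes for all $p$. Our proofs use only its definition as a minimizer.

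Throughout, $\Pi^y$ denotes **either** the posterior $\mu^y$ **or** the point mass at $\hat u(y)$. Every statement holds for both choices. We measure accuracy at a true solution $u^\dagger$ by
$$
\mathcal R_b(u^\dagger)=\mathbb E_{u^\dagger}\int\|u-u^\dagger\|^2\,\Pi^y(\mathrm du),\qquad 
S_b(u^\dagger,\varepsilon)=\mathbb E_{u^\dagger}\,\Pi^y\big(B_\varepsilon(u^\dagger)\big).
$$
Clearly $\mathcal R_b(u^\dagger)\ge\varepsilon^2(1-S_b(u^\dagger,\varepsilon))$. Define $\Pi_n^y$ and $S_{b,n}$ in the same way from $n$ observations. Since the ball is open, Lemma 2.3 and Fatou's lemma give
$$
S_b(u^\dagger,\varepsilon)\le\liminf_{n\to\infty}S_{b,n}(u^\dagger,\varepsilon).\tag{2.3}
$$

### 2.3 Main result

The minimax rate over $\Theta(1)$ is $b^{\theta_0}$ for every $q$, where
$$
\theta_0=\frac{2\beta}{2\beta+2p+1};
$$
see Proposition 4.1. Let $\theta$ be the unique positive zero of
$$
Q(t)=(2-q)(\beta+p)\,t^2+\big(1+qp+2(q-1)\beta\big)\,t-q\beta .
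$$
We have $Q(0)<0$ and $Q(\theta_0)=(1-\frac q2)\theta_0(1-\theta_0)$. Hence $\theta=\theta_0$ for $q=2$, and $\theta<\theta_0$ for $q<2$. The equation $Q(\theta)=0$ is equivalent to the second equality in
$$
\gamma_*:=\frac{1+2p\theta}{1-\theta}=\frac{q\beta}{\theta}+(2-q)\beta-qp.\tag{2.4}
$$

**Theorem 2.4.** *There are $c_*,C>0$, depending only on $p,q,\beta,C_0$, such that the following holds for every $R>0$.*

1. *For every prior $\mathcal N_\Sigma$ that does not depend on $b$, and every $u^0\in X$,*
$$
\liminf_{b\to0}\ \inf_{u^\dagger\in u^0+\Theta(R)}S_b\big(u^\dagger,\,c_*R^{1-\theta}b^\theta\big)=0 .
$$
2. *For the prior with $\Sigma e_k=R^2k^{-\gamma_*}e_k$ and all $b\le R$,*
$$
\sup_{u^\dagger\in\Theta(R)}\mathcal R_b(u^\dagger)\le C\big(R^{1-\theta}b^\theta\big)^2 .
$$

Since $u^0$ is arbitrary, part 1 covers priors with any mean by translation. It is trivial for degenerate priors, whose support misses a point of the ball. The obstruction also occurs at a single truth.

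**Corollary 2.5.** *Fix a Gaussian prior and let $0<\varepsilon_b=o(b^\theta)$. Then $\liminf_{b\to0}S_b(u^\dagger,\varepsilon_b)=0$ for all $u^\dagger$ outside a meagre subset of $\mathcal X^\beta$.*

**Example 2.6.** For Laplacian noise,
$$
\theta=\frac{2\beta}{1+p+\sqrt{(2\beta+p)^2+2p+1}} .
$$
For $(p,\beta)=(0,1)$ this is $(\sqrt5-1)/2$, against $\theta_0=2/3$. For $(p,\beta)=(1,1)$ it is $(\sqrt3-1)/2$, against $\theta_0=2/5$.

The diagonal case $\Sigma e_k=\lambda_ke_k$ shows where the quadratic equation comes from. As computed in [14, §4.3], $\hat u_k$ is the projection of $y_k/\kappa_k$ onto $[-\lambda_k/\sigma_k,\lambda_k/\sigma_k]$. A Sobolev ball contains the spikes $k^{-\beta}e_k$, and for $\lambda_k=k^{-\gamma}$ with $\gamma+p>\beta$, clipping them costs $b^{\beta/(\gamma+p-\beta)}$. The noise that passes the projection costs $b^{(\gamma-1)/(\gamma+2p)}$. The two exponents agree at $\gamma=\gamma_*$. The content of Theorem 2.4 is that no other covariance does better.

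### 2.4 Proof of the main result

The lower bound compares the same prior at two noise levels.

1. If the spikes at frequencies of order $N$ are recovered at the first noise level, then $\Sigma$ has of order $N$ large eigenvalues, with eigenvectors that overlap these frequencies (Proposition 2.8).
2. At a second noise level, these eigenvalues let so much noise through that the error is large at every truth (Proposition 2.10).

By (2.3), both steps can be carried out with finitely many observations. We first introduce a notation that treats the posterior and the MAP estimator together.

Call $f\colon X\to\mathbb R$ *admissible* if it is convex, bounded below, and depends on finitely many coordinates. For a closed ball $A$ or $A=X$, put
$$
J_f(A)=-\ln\int_Ae^{-f}\,\mathrm d\mu_0\qquad\text{or}\qquad J_f(A)=\min_{u\in A\cap E}\Big\{f(u)+\tfrac12\|u\|_\Sigma^2\Big\},
$$
in the posterior case and the MAP case, respectively. In both cases $J_f(X)\le J_f(A)$, and
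$$
\Pi_n^y(A)\le\exp\big(J_f(X)-J_f(A)\big)\quad\text{whenever }f-\Phi_n(\cdot,y)\text{ is constant}.\tag{2.5}
$$

**Lemma 2.7.** *Let $f$ be admissible and let $B,B'$ be closed balls.*

1. *There is a probability measure $\pi$ on $B$ such that $J_g(B)-J_f(B)\le\int(g-f)\,\mathrm d\pi$ for all admissible $g$. In particular, $|J_g(B)-J_f(B)|\le\sup_B|g-f|$.*
2. *For $h$ in the range of $\Sigma$,*
$$
J_f(B+h)\le J_{f(\cdot+h)}(B)+\sup_{u\in B}(\Sigma^{-1}h,u)+\tfrac12\|h\|_\Sigma^2 .
$$
3. *If $\phi\in X$ satisfies $(\phi,u'-u)\ge d>0$ for all $u\in B$ and $u'\in B'$, then*
$$
J_f(B)+J_f(B')-2J_f(X)\ge\frac{d^2}{4(\Sigma\phi,\phi)} .
$$

For $N\in\mathbb N$, write $\Lambda=\{N+1,\dots,10N\}$ and $\sigma=bN^p$. Then $\sigma_k\asymp\sigma$ on $\Lambda$, and $\sigma_k\ge c\sigma$ for all $k>N$. Let $P_\lambda$ be the spectral projection of $\Sigma$ for $[\lambda,\infty)$, which has finite rank. The two steps are linked by the condition
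$$
\sum_{k\in\Lambda}\|P_\lambda e_k\|^2\ge3N.\tag{2.6}
$$

**Proposition 2.8.** *There is $c_1>0$, and for each $\eta\in(0,\frac12)$ there is $L_\eta$, with the following property. Let $N\ge1/\eta$, $a\ge L_\eta\sigma$ and $u^0\in X$. If*
$$
S_b(u^0+ae_k,\,a/10)>2\eta\quad\text{for all }k\in\Lambda,
$$
*then (2.6) holds with $\lambda=c_1a^{2-q}\sigma^q$.*

*Proof.* Put $\ell=\ln(2/\eta)$ and choose $L_\eta\ge\max\{1,\ell\}$ with $\mathbb P(|\xi_1|>L_\eta)\le\eta/2$. By (2.3), the hypothesis holds for $S_{b,n}$ with some $n\ge10N$. Let $u^{(k)}=u^0+ae_k$, and let $B^k$ be the closed ball of radius $a/10$ about it. Generate data $y^{(k)}$ from each $u^{(k)}$ using the same noise $\xi$. The events
$$
G_k=\big\{\Pi_n^{y^{(k)}}(B^k)\ge\eta/2,\ |\xi_k|\le L_\eta\big\}
$$
have probability at least $2\eta-\eta/2-\eta/2=\eta$.

Choose a maximal family of disjoint pairs $\{j,k\}\subset\Lambda$ with $G_j\cap G_k\ne\emptyset$. The events belonging to unpaired indices are mutually disjoint, so there are at most $1/\eta\le N$ of them. Hence there are at least $4N$ pairs.

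Fix a pair and a realization $\xi\in G_j\cap G_k$. Up to a constant, $\Phi_n(\cdot,y^{(k)})$ equals
$$
f_k(u)=\sum_{i\le n}\rho\Big(\xi_i+\frac{u_i^{(k)}-u_i}{\sigma_i}\Big).
$$
The functions $f_j$ and $f_k$ differ only in the terms $i=j$ and $i=k$. On $B^j\cup B^k$, the arguments of $\rho$ in these terms have modulus at most $L_\eta+2a/\sigma_i\le Ca/\sigma$. Thus $|f_j-f_k|\le D:=C(a/\sigma)^q$ there. Write $J_k=J_{f_k}$. By (2.5) and Lemma 2.7 (1),
$$
\begin{aligned}
J_j(B^k)&\le J_k(B^k)+D\le J_k(X)+\ell+D\le J_k(B^j)+\ell+D\\
&\le J_j(B^j)+\ell+2D\le J_j(X)+2\ell+2D .
\end{aligned}
$$
Since $\ell\le(a/\sigma)^q$, we obtain
$$
J_j(B^j)+J_j(B^k)-2J_j(X)\le3\ell+2D\le C_1(a/\sigma)^q,\tag{2.7}
$$
with $C_1$ independent of $\eta$. Set $c_1=1/(32C_1)$.

Let $e_{jk}=(e_k-e_j)/\sqrt2$, and suppose that $\|(1-P_\lambda)e_{jk}\|>\frac12$. Let $\phi$ be the unit vector in the direction of $(1-P_\lambda)e_{jk}$. Then $(\Sigma\phi,\phi)\le\lambda$, and
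$$
(\phi,u'-u)\ge\frac a{\sqrt2}-\frac a5\ge\frac a2\quad\text{for }u\in B^j,\ u'\in B^k .
$$
By Lemma 2.7 (3), the left side of (2.7) is at least $a^2/(16\lambda)=2C_1(a/\sigma)^q$, a contradiction.

Therefore $\|P_\lambda e_{jk}\|^2\ge\frac34$ for every pair. The vectors $e_{jk}$ are orthonormal in $\operatorname{span}\{e_i:i\in\Lambda\}$, and the sum in (2.6) is the same for every orthonormal basis of this space. It is thus at least $4N\cdot\frac34$. ∎

An eigenvector of $\Sigma$ may involve infinitely many data coordinates. The next lemma controls their joint effect with constants independent of their number.

**Lemma 2.9.** *Let $G\colon\mathbb R^d\to\mathbb R$ be continuous. Suppose that for every $x$ there are $a_1(x),\dots,a_d(x)\ge0$ with $\sum_ka_k(x)^2\le A^2$ such that changing $x_k$ by any $r\in\mathbb R$ increases $G(x)$ by at most $a_k(x)(1+|r|)$. Then, for $\xi=(\xi_1,\dots,\xi_d)$ and all $w\in\mathbb R^d$,*
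$$
\operatorname{Var}G(\xi-w)\le CA^2,\qquad|\mathbb EG(\xi-w)-\mathbb EG(\xi)|\le CA|w| .
$$

**Proposition 2.10.** *There is $\delta>0$ such that, if (2.6) holds with $\lambda=\sigma^2$, then*
$$
S_b\big(u^\dagger,\delta\sigma\sqrt N\big)\le C/N\quad\text{for every }u^\dagger\in X .
$$

*Proof.* By (2.3), it suffices to bound $S_{b,n}$ for each $n\ge10N$. Let $t\in(0,1]$ be a constant to be fixed at the end, and put $\delta=t^2$. Until then, constants do not depend on $t$. Let $B$ be the closed ball of radius $\delta\sigma\sqrt N$ about $u^\dagger$. We construct a random translate of $B$ on which $J$ is much smaller.

*Step 1: The shift.* Let $P$ be the orthogonal projection onto
$$
\big\{h\in\operatorname{ran}P_\lambda:\ h_1=\dots=h_N=0,\ (\Sigma^{-1}h,u^\dagger)=0\big\}.
$$
The projection $P_\lambda-P$ has rank at most $N+1$, so $\sum_{k\in\Lambda}\|Pe_k\|^2\ge N$. With $s_k=\operatorname{sign}\xi_k$, define
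$$
\chi=\sum_{k\in\Lambda}\frac{\sigma}{\sigma_k}s_ke_k,\qquad h=t\sigma P\chi,\qquad w=(h_k/\sigma_k)_{k\le n}.
$$
Then $\|\chi\|^2\le CN$ and $w_k=0$ for $k\le N$. Moreover,
$$
\sum_{k\in\Lambda}s_kw_k=t\|P\chi\|^2,\qquad |w|^2+\|h\|_\Sigma^2+\sigma^2\|\Sigma^{-1}h\|^2\le Ct^2N.\tag{2.8}
$$
The quadratic form $\|P\chi\|^2$ in the independent signs has mean $\sum_{k\in\Lambda}(\sigma/\sigma_k)^2\|Pe_k\|^2\ge2c_2N$ for some $c_2>0$. Its variance is at most $C\sum_{j,k\in\Lambda}(Pe_j,e_k)^2\le CN$. Hence
$$
\|P\chi\|^2\ge c_2N\quad\text{with probability at least }1-C/N.\tag{2.9}
$$

*Step 2: Decomposition.* Put $v_k(u)=(u_k-u_k^\dagger)/\sigma_k$, so that
$$
\sum_{k>N}v_k(u)^2\le C\delta^2N\quad\text{for }u\in B.\tag{2.10}
$$
For $x\in\mathbb R^n$, let
$$
f_x(u)=\sum_{k\le n}\big[\rho(x_k-v_k(u))-\rho(x_k)\big],\qquad F(x)=J_{f_x}(B).
$$
The function $f_\xi$ differs from $\Phi_n(\cdot,y)$ by a constant, and
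$$
f_\xi(u+h)=f_{\xi-w}(u)+\Delta,\qquad\Delta=\sum_{k\le n}\big[\rho(\xi_k-w_k)-\rho(\xi_k)\big].
$$
For $u\in B$, we have $(\Sigma^{-1}h,u)=(\Sigma^{-1}h,u-u^\dagger)\le Ct\delta N$. Lemma 2.7 (2) and (2.8) therefore give
$$
J_{f_\xi}(X)-J_{f_\xi}(B)\le J_{f_\xi}(B+h)-J_{f_\xi}(B)\le\Delta+F(\xi-w)-F(\xi)+Ct^2N.\tag{2.11}
$$

*Step 3: The gain in likelihood.* Condition on $(s_k)_{k\in\Lambda}$. Then $w$ is fixed and the terms of $\Delta$ are independent. For $k\in\Lambda$, we have $\rho(\xi_k-w_k)=\rho(|\xi_k|-s_kw_k)$. By Lemma 2.2 (2) and (2.8), $\Delta$ has conditional mean at most $-c_\rho t\|P\chi\|^2+Ct^2N$ and conditional variance at most $Ct^2N$. Chebyshev's inequality and (2.9) yield
$$
\Delta\le-c_\rho c_2tN+Ct^2N\quad\text{with probability at least }1-C/(t^2N).\tag{2.12}
$$

*Step 4: The change in $F$.* Let $w''$ be $w$ with its coordinates in $\Lambda$ set to zero. By Lemmas 2.2 (1) and 2.7 (1), together with (2.8) and (2.10),
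$$
|F(\xi-w)-F(\xi-w'')|\le2\sup_{u\in B}\sum_{k\in\Lambda}|v_k(u)|(1+|w_k|)\le C\delta N .
$$
Now condition on $\xi_1,\dots,\xi_{10N}$, which fixes $w''$, and regard $F$ as a function of the remaining variables. It is continuous by Lemma 2.7 (1). Let $\pi$ be the measure that this lemma provides for $f_x$. By Lemma 2.2 (1), changing $x_k$ by $r$ increases $F(x)$ by at most
$$
2(1+|r|)\int|v_k|\,\mathrm d\pi .
$$
Jensen's inequality and (2.10) show that Lemma 2.9 applies with $A=C\delta\sqrt N$. Thus $F(\xi-w'')-F(\xi)$ has conditional mean at most $C\delta tN$ and conditional variance at most $C\delta^2N$. Consequently,
$$
F(\xi-w)-F(\xi)\le C\delta N=Ct^2N\quad\text{with probability at least }1-C/N.\tag{2.13}
$$

Insert (2.12) and (2.13) into (2.11) and fix $t$ small enough. Then $J_{f_\xi}(X)-J_{f_\xi}(B)\le-cN$ with probability at least $1-C/N$. By (2.5), $\mathbb E\,\Pi_n^y(B)\le e^{-cN}+C/N$. ∎

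The upper bound is a coordinatewise estimate, which we state in a form that also serves in Section 3.

**Proposition 2.11.** *Let $\Sigma e_k=r^2k^{-\gamma}e_k$, where $\gamma>1$, $\gamma+qp\ge\beta$ and $r\ge b$. If a real number $N>0$ satisfies*
$$
r^2N^{-\gamma}\ge16C_0^q\,N^{-(2-q)\beta}(bN^p)^q,\tag{2.14}
$$
*then*
$$
\sup_{u^\dagger\in\Theta(1)}\mathcal R_b(u^\dagger)\le17N^{-2\beta}+Cb^2M^{2p+1},\qquad M=(r/b)^{2/(\gamma+2p)} .
$$

*Proof of Theorem 2.4.* Ad 1: Suppose that for some $\omega>0$ and $\eta\in(0,\frac12)$,
$$
S_b(u^\dagger,\omega b^\theta)>2\eta\quad\text{for all small }b\text{ and all }u^\dagger\in u^0+\Theta(R).\tag{2.15}
$$
It suffices to deduce that $\omega>c_*R^{1-\theta}$.

For large $N$, put $a=R(10N)^{-\beta}$, so that $ae_k\in\Theta(R)$ for $k\in\Lambda$. Define $b_1$ by $\omega b_1^\theta=a/10$. As $N\to\infty$, we have $b_1\to0$ and $a/(b_1N^p)\to\infty$, because $\beta/\theta\ge\beta+p+\frac12$. Proposition 2.8 at noise level $b_1$ gives (2.6) with
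$$
\lambda=c_1a^{2-q}(b_1N^p)^q=cR^{2\nu}\omega^{-q/\theta}N^{-\gamma_*},\qquad\nu=1+\frac{q(1-\theta)}{2\theta}.
$$
Here we used the second expression in (2.4).

Condition (2.6) involves only the prior. We may therefore apply Proposition 2.10 at the noise level $b_2=\sqrt\lambda\,N^{-p}$, which also tends to zero. For large $N$, it gives $S_{b_2}(u^0,\delta\sqrt{N\lambda})\le2\eta$. Comparison with (2.15) shows that $\omega b_2^\theta>\delta\sqrt{N\lambda}$, that is,
$$
\omega>\delta N^{\frac12+p\theta}\lambda^{\frac{1-\theta}2}=c\,R^{\nu(1-\theta)}\omega^{1-\nu}.
$$
The powers of $N$ cancel by the first expression in (2.4). Hence $\omega>c^{1/\nu}R^{1-\theta}$, with a constant independent of $\eta$ and of the prior.

Ad 2: Dividing $u$, $y$ and $b$ by $R$ reduces the claim to $R=1$. By (2.4), $\gamma_*>1$ and $\gamma_*+qp\ge2\beta$. For $r=1$ and $\gamma=\gamma_*$, equality in (2.14) means $N^{-q\beta/\theta}=16C_0^qb^q$, so that $N^{-\beta}\asymp b^\theta$. Also
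$$
bM^{p+1/2}=b^{(\gamma_*-1)/(\gamma_*+2p)}=b^\theta .
$$
Proposition 2.11 completes the proof. ∎

*Proof of Corollary 2.5.* The exceptional set is the union of the sets
$$
A_j=\{u\in\mathcal X^\beta:\ S_b(u,\varepsilon_b)\ge1/j\text{ for all }b\le1/j\},\qquad j\in\mathbb N .
$$
By (2.2) and Pinsker's inequality, $\mathbb P_u$ depends continuously on $u$ in total variation. Every $u$ in the closure of $A_j$ therefore satisfies $S_b(u,2\varepsilon_b)\ge1/j$ for all $b\le1/j$. By Theorem 2.4 (1), this closure contains no ball $u^0+\Theta(R)$. So each $A_j$ is nowhere dense. ∎

## 3 Rescaled priors and parameter choice rules

In regularization, and in [14, §4], the prior carries a scale $r$ that is adjusted to the noise level. We now fix $\gamma>1$ and consider the family
$$
\Sigma e_k=\lambda_ke_k,\qquad\lambda_k=r^2k^{-\gamma},\qquad r>0 .
$$
For such a diagonal prior, put
$$
H_k(x)=\rho\Big(\frac{y_k/\kappa_k-x}{\sigma_k}\Big)+\frac{x^2}{2\lambda_k}.\tag{3.1}
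$$
The posterior is the product of the measures $\pi_k\propto e^{-H_k(x)}\,\mathrm dx$, and the $k$th coordinate of $\hat u$ is the minimizer $\hat x_k$ of $H_k$. These formulas define $\Pi_r^y$, as a measure on sequences, for all $r$ and $y$ at once. Set
$$
\zeta=\frac{(2-q)(2p+1)}{2(\gamma+2p)}\in[0,\tfrac12),\qquad\theta_\gamma=\frac{2\beta}{2\beta+2p+(1-\zeta)^{-1}} .
$$
If $q<2$, then $\theta_\gamma<\theta_0$ for every $\gamma$.

**Theorem 3.1.**

1. *There are $c>0$, truths $u_b^\dagger\in\Theta(1)$ and numbers $\eta_b\to0$ such that, with probability tending to one as $b\to0$,*
$$
\Pi_r^y\big(B_{cb^{\theta_\gamma}}(u_b^\dagger)\big)\le\eta_b\quad\text{for all }r>0\text{ simultaneously}.
$$
2. *If $\gamma+qp\ge\beta$, there is a choice $r=r(b)$ with $\sup_{\Theta(1)}\mathcal R_b\le Cb^{2\theta_\gamma}$ for $b\le1$.*

Part 1 applies to every rule for choosing $r$, even one that knows the truth. It also applies to every hyperprior on $r$, since the resulting posterior is a mixture of the posteriors with fixed $r$.

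*Proof.* Let $N=\lceil b^{-\theta_\gamma/\beta}\rceil$, $\varepsilon=N^{-\beta}$ and $\sigma=bN^p$. Then $\varepsilon\asymp b^{\theta_\gamma}$ and $(\varepsilon/\sigma)^{2-2\zeta}\asymp N$. For a constant $K>0$, define $r_K$ and $M$ by
$$
r_K^2N^{-\gamma}=K\varepsilon^{2-q}\sigma^q,\qquad M=(r_K/b)^{2/(\gamma+2p)} .
$$
With implied constants depending on $K$,
$$
M\asymp N(\varepsilon/\sigma)^{\frac{2-q}{\gamma+2p}},\qquad b^2M^{2p+1}\asymp N\sigma^2(\varepsilon/\sigma)^{2\zeta}\asymp\varepsilon^2.\tag{3.2}
$$
For large $K$, both (2.14) and $r_K\ge b$ hold. Part 2 then follows from Proposition 2.11.

For part 1, take $u_b^\dagger=\varepsilon e_N$ and a small constant $K$.

*Small scales, $r\le r_K$.* With probability tending to one, $|y_N/\kappa_N|\le2\varepsilon$. On this event, $H_N(\hat x_N)\le H_N(0)$ gives
$$
\hat x_N^2\le C\lambda_N(\varepsilon/\sigma)^q\le CK\varepsilon^2 .
$$
Fix $K$ so that $|\hat x_N|\le\varepsilon/4$. Integration by parts gives $\int(x-\hat x_N)H_N'\,\mathrm d\pi_N=1$, and strong convexity gives $(x-\hat x_N)H_N'(x)\ge(x-\hat x_N)^2/\lambda_N$. Hence $\int(x-\hat x_N)^2\,\mathrm d\pi_N\le\lambda_N$. It follows that
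$$
\Pi_r^y\big(B_{\varepsilon/2}(u_b^\dagger)\big)\le16\lambda_N/\varepsilon^2\le16K(\sigma/\varepsilon)^q\to0 .
$$

*Large scales, $r\ge r_K$.* There is $c_3\in(0,1]$ with $\lambda_k\ge2c_3\sigma_k^2$ for $M<k\le2M$. Since $M\to\infty$, with probability tending to one at least $cM$ of these indices satisfy $k\ne N$ and $\xi_k\ge2$. This event does not depend on $r$. For such $k$ and all $x\le c_3\sigma_k$,
$$
H_k'(x)=-\frac{\rho'(\xi_k-x/\sigma_k)}{\sigma_k}+\frac{x}{\lambda_k}\le-\frac1{2\sigma_k}.
$$
Thus $\hat x_k\ge c_3\sigma_k$, and the density of $\pi_k$ increases up to $c_3\sigma_k$. The latter implies $\pi_k(|x|\ge c_3\sigma_k/2)\ge\frac13$.

The coordinates are independent under $\Pi_r^y$. By Chebyshev's inequality, outside a set of $\Pi_r^y$-measure $C/M$, at least one sixth of the selected coordinates satisfy $|u_k|\ge c_3\sigma_k/2$. The truth vanishes in these coordinates, so $\|u-u_b^\dagger\|^2\ge cb^2M^{2p+1}\asymp\varepsilon^2$ by (3.2). ∎

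**Remark 3.2.** Some restriction on how the prior depends on $b$ is necessary. Take $\lambda_k$ very large for $k\le b^{-\theta_0/\beta}$ and very small otherwise. Estimate (A.3) below then gives the minimax rate, since the method is essentially a spectral cut-off.

## 4 Situations without a loss

### 4.1 Matching tails

The loss disappears if the likelihood is made Gaussian or the prior is made $q$-exponential.

**Proposition 4.1.** *As $b\to0$, the minimax mean squared error over $\Theta(1)$ in model (2.1) is of order $b^{2\theta_0}$. Put $\tau_k=k^{-\beta-1/2}$. Then $\sup_{\Theta(1)}\mathcal R_b\le Cb^{2\theta_0}$ for the posterior and the coordinatewise MAP estimator in each of the following cases.*

1. *The prior is Gaussian with $\Sigma e_k=\tau_k^2e_k$, and the likelihood is formed as if the $\xi_k$ were standard Gaussian.*
2. *The likelihood is the correct one, and under the prior the $u_k/\tau_k$ are independent with density $m$.*

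### 4.2 Severely ill-posed problems

For the exponentially ill-posed example in [14, §4.4], the mean squared error of the MAP estimator is bounded there by $Cb$. The corresponding Gaussian minimax risk is of order $b(\ln\frac1b)^{-\tau}$, and it is left open whether the bound is sharp. It is not.

In our notation, that example has $q=1$, $\sigma_k\asymp bk^{-s}e^{\alpha k}$ and $\lambda_k\asymp bk^{-\tau}$, with fixed $s,\alpha,\tau>0$ on which constants may now depend. Its source condition ensures $|u_k^\dagger|\le\lambda_k/\sigma_k$. The projection formula of Example 2.6 gives
$$
|\hat x_k-u_k^\dagger|\le\min\{\sigma_k|\xi_k|,\ 2\lambda_k/\sigma_k\}.
$$
Let $k_0$ be the first index with $\sigma_{k_0}^2\ge\lambda_{k_0}$. For small $b$, we have $k_0\asymp\ln\frac1b$ and $\sigma_{k_0}^2\asymp\lambda_{k_0}$. Comparison with geometric series yields
$$
\mathbb E\|\hat u-u^\dagger\|^2\le2\sum_{k\le k_0}\sigma_k^2+4\sum_{k>k_0}\frac{\lambda_k^2}{\sigma_k^2}\le C\lambda_{k_0}\le Cb\Big(\ln\frac1b\Big)^{-\tau}.
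$$

## Conclusion

Under Laplacian noise, and under $q$-exponential noise for every $q\in[1,2)$, the correct likelihood combined with a fixed Gaussian prior is polynomially suboptimal over Sobolev balls. The best rate is $b^\theta$, and a power-law covariance attains it. A prior wide enough to let a single large coefficient through must also let in too much noise. Rescaling a power-law covariance cannot close the gap, whereas a prior with the same tails as the noise does.

These results concern noise with independent coefficients in the basis that defines smoothness, as in [14]. They make no claim about independent errors at sampling points, where each coefficient averages many errors. Our lower bound also uses the convexity of $\rho$, so the best Gaussian prior under Student or Cauchy noise remains to be determined.

## Appendix A Proofs of section 2

*Proof of Lemma 2.2.* The function $\rho'(t)=\operatorname{sign}(t)|t|^{q-1}$ is nondecreasing and satisfies $|\rho'(t)-\rho'(t')|\le2(1+|t-t'|)$. Integrating this bound over an interval of length $|v|$ gives part 1.

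Let $g(w)=\mathbb E\rho(|\xi|-w)$, and let $m_+$ be the density of $|\xi|$. Then $g'(0)=-c_\rho$. The measure $\mathrm d\rho'$ gives mass at most $4$ to every unit interval, and $m_+$ decreases on $[0,\infty)$. Therefore
$$
0\le g''(w)=\int m_+(s+w)\,\mathrm d\rho'(s)\le4\sum_{j\ge0}m_+(j)<\infty
$$
in the sense of distributions. Taylor's formula gives the first bound in part 2, and averaging over $\pm w$ gives the second. Finally, part 1 implies $|\rho(x-w)-\rho(x)-\rho(w)|\le2|w|(1+|x|)$, which gives both variance bounds. ∎

*Proof of Lemma 2.3.* By equivalence of the $\mathbb P_u$, we may take $y=b\xi$. Write
$$
\Phi_n=-\ell_n+W_n,\qquad\ell_n(u)=\sum_{k\le n}\rho'(\xi_k)u_k/\sigma_k .
$$
By convexity of $\rho$, $W_n$ is a partial sum of nonnegative continuous convex functions vanishing at $0$. It increases to a convex lower semicontinuous function $W$ with $W(0)=0$.

The functional $u\mapsto u_k$ has squared norm $(\Sigma e_k,e_k)$ in $E^*$, and $\sum_k(\Sigma e_k,e_k)/\sigma_k^2<\infty$. Thus $\ell_n$ is an $L^2$-bounded martingale in the Hilbert space $E^*$ and converges almost surely to some $\ell$. The limit $I=-\ell+W+\frac12\|\cdot\|_\Sigma^2$ is proper, lower semicontinuous and strongly convex, so it has a unique minimizer.

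Since $I_n(\hat u_n)\le I_n(0)=0$, the sequence $(\hat u_n)$ is bounded in $E$. Any weak cluster point $u$ satisfies, for every $j$,
$$
-\ell(u)+W_j(u)+\tfrac12\|u\|_\Sigma^2\le\limsup_nI_n(\hat u_n)\le\lim_nI_n(\hat u)=I(\hat u).
$$
Letting $j\to\infty$ shows that $u=\hat u$. The embedding of $E$ into $X$ is compact, so $\hat u_n\to\hat u$ in $X$.

The last assertion is the martingale convergence theorem under the marginal law of $y$, which is equivalent to every $\mathbb P_{u^\dagger}$. ∎

*Proof of Lemma 2.7.* For part 1, take $\pi\propto\mathbf 1_Be^{-f}\mu_0$ and apply Jensen's inequality in the posterior case. In the MAP case, take the point mass at the minimizer. Part 2 follows from the Cameron–Martin formula and from expanding $\|u+h\|_\Sigma^2$, respectively.

For part 3, put $D^2=d^2/(\Sigma\phi,\phi)$. In the MAP case, $V=f+\frac12\|\cdot\|_\Sigma^2$ satisfies
$$
V(u)+V(u')-2V\Big(\frac{u+u'}2\Big)\ge\frac14\|u-u'\|_\Sigma^2\ge\frac{D^2}4\tag{A.1}
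$$
for $u\in B\cap E$ and $u'\in B'\cap E$, which proves the claim.

In the posterior case we use Maurey's argument [17]. Enlarge $B$ and $B'$ to half-spaces $A=\{(\phi,\cdot)\le s\}$ and $A'=\{(\phi,\cdot)\ge s+d\}$. Only finitely many linear functionals are now involved, and we represent them as linear functions of a standard Gaussian vector $x$ in a Euclidean space. There the half-spaces have distance $D$, so (A.1) holds for $V(x)=f(x)+\frac12|x|^2$ with the Euclidean norm. The Prékopa–Leindler inequality gives
$$
\int_Ae^{-V}\int_{A'}e^{-V}\le e^{-D^2/4}\Big(\int e^{-V}\Big)^2,
$$
which is the assertion. ∎

*Proof of Lemma 2.9.* We begin with a Hardy-type inequality in one dimension. For continuous $g\colon\mathbb R\to\mathbb R$, let
$$
\alpha(x)=\sup_{r\in\mathbb R}\frac{g(x+r)-g(x)}{1+|r|}.
$$
This function is nonnegative and lower semicontinuous. Assuming it is bounded, we claim that
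$$
\operatorname{Var}g(\xi_1)\le C\,\mathbb E\,\alpha(\xi_1)^2.\tag{A.2}
$$
If $|x-x'|\le2$, then $|g(x)-g(x')|\le3(\alpha(x)+\alpha(x'))$. For $x'\in(-1,1)$, $s\in[0,1)$ and an integer $j\ge0$, it follows that
$$
|g(\pm(j+s))-g(x')|\le3\alpha(x')+6\sum_{i=0}^j\alpha(\pm(i+s)).
$$
Since $\rho(t+1)-\rho(t)\ge\frac12$ for $t\ge0$, we have $m(j+s)\le e^{-(j-i)/2}m(i+s)$ for $i\le j$. Young's inequality for convolutions of sequences gives
$$
\sum_{j\ge0}m(j+s)\Big(\sum_{i=0}^j\alpha(\pm(i+s))\Big)^2\le C\sum_{i\ge0}m(i+s)\,\alpha(\pm(i+s))^2 .
$$
Integrating over $s$ and summing over the signs yields
$$
\mathbb E\big(g(\xi_1)-g(x')\big)^2\le C\alpha(x')^2+C\,\mathbb E\,\alpha(\xi_1)^2 .
$$
Averaging over $x'\in(-1,1)$, where $m$ is bounded below, proves (A.2).

The function $G$ grows at most linearly. By the Efron–Stein inequality [5, Thm. 3.1], its variance is at most the sum of the expected variances in the individual coordinates. In coordinate $k$, the function $\alpha$ is at most $a_k$. Hence (A.2) gives $\operatorname{Var}G(\xi)\le CA^2$. The hypothesis is invariant under translation, so the same bound holds for $G(\xi-w)$.

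Finally, $s\mapsto\mathbb EG(\xi-sw)=\int G(x)\prod_km(x_k+sw_k)\,\mathrm dx$ is absolutely continuous with derivative
$$
-\mathbb E\Big[G(\xi-sw)\sum_kw_k\rho'(\xi_k)\Big].
$$
The sum has mean zero and variance at most $C|w|^2$. By the Cauchy–Schwarz inequality and the variance bound, the derivative has modulus at most $CA|w|$. Integrate over $s\in[0,1]$. ∎

*Proof of Proposition 2.11.* Consider first any diagonal covariance. Fix $k$ and drop it from the notation of (3.1), writing $u$ for $u_k^\dagger$ and $\sigma$ for $\sigma_k$. Let $T=H-H(\hat x)$. Convexity gives $0\le T\le(x-\hat x)H'$, and integration by parts gives
$$
\int(x-\hat x)H'\,\mathrm d\pi=1,\qquad\int T^2\,\mathrm d\pi\le\int T\,(x-\hat x)H'\,\mathrm d\pi=\int\big(T+(x-\hat x)H'\big)\,\mathrm d\pi\le2 .
$$
Let $x$ be either $\hat x$ or a draw from $\pi$. Put $d=x-u$ and $Y=2\rho(\xi)+T(x)$, so that $\mathbb EY^2\le C$. From
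$$
H(x)\le H(u)+T(x)\qquad\text{and}\qquad\rho(\xi-d/\sigma)\ge\tfrac14|d/\sigma|^q-\rho(\xi)
$$
we obtain
$$
\frac14\Big|\frac d\sigma\Big|^q+\frac{d^2}{2\lambda}\le\frac{|u||d|}{\lambda}+Y .
$$
If $Y\ge|u||d|/\lambda$, then $d^2\le\min\{\sigma^2(8Y)^{2/q},4\lambda Y\}$. Otherwise, $|d|\le4|u|$ and $\lambda|d|^q\le8\sigma^q|u||d|$. Taking expectations and summing over $k$ gives
$$
\mathcal R_b(u^\dagger)\le C\sum_k\min\{\sigma_k^2,\lambda_k\}+\sum_kD_k^2,\tag{A.3}
$$
where $D_k$ is the largest $D\in[0,4|u_k^\dagger|]$ with $\lambda_kD^q\le8\sigma_k^q|u_k^\dagger|D$.

Now let $\lambda_k=r^2k^{-\gamma}$. Splitting the first sum at $M\ge1$ bounds it by $Cb^2M^{2p+1}+Cr^2M^{1-\gamma}\le Cb^2M^{2p+1}$.

For the second sum, put $\varepsilon=N^{-\beta}$ and $t_k=k^\beta|u_k^\dagger|$, so that $\sum_kt_k^2\le1$. The indices $k>N$ contribute at most $16\varepsilon^2$. For $k\le N$, the conditions $\gamma+qp\ge\beta$ and (2.14) give
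$$
\frac{8\sigma_k^q|u_k^\dagger|}{\lambda_k}\le\frac{8C_0^qb^qN^{\gamma+qp-\beta}}{r^2}\,t_k\le\frac12\varepsilon^{q-1}t_k .
$$
Thus $D_k=0$ if $q=1$, and $D_k\le\varepsilon t_k^{1/(q-1)}\le\varepsilon t_k$ if $1<q\le2$. These indices contribute at most $\varepsilon^2$. ∎

## Appendix B Proofs of section 4

*Proof of Proposition 4.1.* For small $c$, the set $\Theta(1)$ contains the hypercube with $u_k\in\{0,c\sigma_k\}$ for $k\le b^{-\theta_0/\beta}$ and $u_k=0$ otherwise. By (2.2), neighbouring vertices have bounded Kullback–Leibler divergence. Assouad's lemma [21, §2.7] bounds the minimax risk below by a constant times the sum of the squared edge lengths, which is of order $b^{2\theta_0}$. The matching upper bound follows from either of the two cases.

Ad 1: The MAP estimator is linear in $y$ and equals the posterior mean, and the posterior covariance does not depend on $y$. Hence $\mathcal R_b$ is at most $\max\{1,\mathbb E\xi_1^2\}$ times its value under standard Gaussian noise. Theorem 2.4 (2) with $q=2$, where $\theta=\theta_0$ and $\gamma_*=2\beta+1$, gives the claim.

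Ad 2: We use the notation of the preceding proof, now with
$$
H(x)=\rho\big(\xi-(x-u)/\sigma\big)+\rho(x/\tau)
$$
and any measurable choice of minimizer $\hat x$. The bounds $H(x)\le H(u)+T(x)$ and $\mathbb EY^2\le C$ remain valid. Let $M=(16C_0b)^{-\theta_0/\beta}$, which exceeds one for small $b$.

For $k>M$, we use $\rho(x/\tau)\le\rho(u/\tau)+Y$, which gives $\mathbb Ed^2\le C(u^2+\tau^2)$. These indices contribute at most $CM^{-2\beta}$.

For $k\le M$, we have $\sigma_k/\tau_k\le\frac1{16}(k/M)^\beta$. Convexity of $\rho$ gives
$$
\frac14\Big|\frac d\sigma\Big|^q\le\frac{|u|^{q-1}|d|}{\tau^q}+Y,
$$
with $|u|^0=1$. So either $d^2\le\sigma^2(8Y)^{2/q}$, or
$$
|d|^q\le8(\sigma/\tau)^q|u|^{q-1}|d|\le\tfrac12\big(\sigma|u|/\tau\big)^{q-1}|d| .
$$
In the second case, $|d|\le\sigma|u|/\tau\le M^{-\beta}k^\beta|u|$; for $q=1$ it even forces $d=0$. These indices contribute at most $Cb^2M^{2p+1}+M^{-2\beta}$. All three terms are of order $b^{2\theta_0}$. ∎

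## References

1. S. Agapiou, I. Castillo, P. Egels, Leveraging tails for adaptation, arXiv:2606.20480.
2. S. Agapiou, M. Dashti, T. Helin, Rates of contraction of posterior distributions based on $p$-exponential priors, *Bernoulli* 27 (2021).
3. S. Agapiou, A. Savva, Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors, arXiv:2209.06045.
4. S. Agapiou, S. Wang, Laplace priors and spatial inhomogeneity in Bayesian inverse problems, arXiv:2112.05679.
5. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
6. I. Castillo, Lower bounds for posterior rates with Gaussian process priors, *Electron. J. Stat.* 2 (2008).
7. M. Dashti, K. J. H. Law, A. M. Stuart, J. Voss, MAP estimators and their consistency in Bayesian nonparametric inverse problems, *Inverse Problems* 29 (2013).
8. A. P. Dawid, Posterior expectations for large observations, *Biometrika* 60 (1973).
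9. E. Dolera, S. Favaro, M. Giordano, On strong posterior contraction rates for Besov-Laplace priors in the white noise model, arXiv:2411.06981.
10. M. Giordano, K. Ray, J. Schmidt-Hieber, On the inability of Gaussian process regression to optimally learn compositional functions, *NeurIPS* 35 (2022).
11. T. Hohage, F. Werner, Convergence rates for inverse problems with impulsive noise, *SIAM J. Numer. Anal.* 52 (2014).
12. B. T. Knapik, A. W. van der Vaart, J. H. van Zanten, Bayesian inverse problems with Gaussian priors, *Ann. Statist.* 39 (2011).
13. C. König, F. Werner, T. Hohage, Convergence rates for exponentially ill-posed inverse problems with impulsive noise, *SIAM J. Numer. Anal.* 54 (2016).
14. R. Kretschmann, Are minimizers of the Onsager–Machlup functional strong posterior modes?, arXiv:2212.04275.
15. H. Lambley, Strong maximum a posteriori estimation in Banach spaces with Gaussian priors, *Inverse Problems* 39 (2023).
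16. S. Lasanen, Posterior convergence for approximated unknowns in non-Gaussian statistical inverse problems, arXiv:1112.0906.
17. B. Maurey, Some deviation inequalities, *Geom. Funct. Anal.* 1 (1991).
18. A. O'Hagan, On outlier rejection phenomena in Bayes inference, *J. Roy. Statist. Soc. B* 41 (1979).
19. L. R. Pericchi, A. F. M. Smith, Exact and approximate posterior moments for a normal location parameter, *J. Roy. Statist. Soc. B* 54 (1992).
20. B. T. Szabó, A. W. van der Vaart, J. H. van Zanten, Empirical Bayes scaling of Gaussian priors in the white noise model, *Electron. J. Stat.* 7 (2013).
21. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
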